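# On the Exact Achievability of the Cramér–Rao Bound in Noisy Compressed Sensing

Claude

*Autonomous unpublished manuscript*

**Abstract.** In noisy compressed sensing, an estimator that knows only the number $K$ of non-zero entries is known to approach the genie-aided Cramér–Rao bound in suitable limits. In this correspondence we show that no limit is needed. For every fixed $N\times M$ matrix in which any $2K$ columns are independent, one estimator has mean square error below the bound at every $K$-sparse signal whose non-zero entries exceed an explicit level $\mu$. The minimax cost of not knowing the support is then exactly zero. We also find the sharp level for randomly generated matrices. For i.i.d. sub-Gaussian matrices with proportional dimensions and any ratio $K/N<1$, it is $(N-K)\mu^2=2\sigma_n^2\log M$, and a polynomial-time estimator attains it throughout the Donoho–Tanner region when the entries are symmetric. If $N\gg K\log(M/K)$, the concentration of measures inequality alone gives the same threshold, in polynomial time and for all signals at once.

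## I. Introduction

Noisy compressed sensing is the problem of estimating a sparse vector $s\in\mathbb R^M$ from

$$y=As+n,\qquad n\sim \mathcal N(0,\sigma_n^2I_N). \tag{1}$$

The matrix $A=[a_1\dots a_M]$ may be generated at random, but the estimator knows it, and mean square errors are taken over the noise alone. The support $\tau$ of $s$ is unknown, while $K=|\tau|$ and $\sigma_n$ are known. The size parameters are $\alpha=K/N$ and $\beta=M/K$. We put

$$\mu(s)=\min_{i\in\tau}|s_i|,\qquad \Theta(\mu)=\{s:\|s\|_0=K,\ \mu(s)\ge\mu\},\qquad \mathrm{MSE}(s)=\mathbb E\|\hat s-s\|^2 .$$

If a genie reveals $\tau$, least squares on the columns $A_\tau$ is efficient. Its error is the Cramér–Rao bound

$$\text{CRB-S}(\tau)=\sigma_n^2\operatorname{Trace}\{(A_\tau^TA_\tau)^{-1}\}. \tag{2}$$

Much work has asked how close one can come to (2) without the genie. Candès and Tao [1] came within a logarithmic factor. Ben-Haim and Eldar [2] showed that the constrained Cramér–Rao bound for estimators that know only $K$ also equals (2), and that maximum likelihood approaches it at high signal-to-noise ratio. Using the joint typicality decoder of [3], Babadi, Kalouptsidis and Tarokh [4] obtained asymptotic achievability for Gaussian matrices when $\|s\|$ grows polynomially and

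$$\alpha<\frac1{9+4\log(\beta-1)},\qquad \frac{K\mu^4(s)}{\log K}\to\infty . \tag{3}$$

Niazadeh, Babaie-Zadeh and Jutten [5] revisited that theorem with Gaussianity replaced by the concentration of measures inequality: for each fixed $u\neq0$ and $t\in(0,1)$,

$$\mathbb P\big\{\big|\|Au\|^2-N\|u\|^2\big|\ge tN\|u\|^2\big\}\le2\exp(-Nc_0(t)),\qquad c_0(t)>0. \tag{4}$$

They pointed out two gaps. No estimator was known to achieve the bound exactly at fixed $M,N,K$, and no practical estimator was known to achieve it. (The limit of (2) is given in [5] as $\alpha\sigma_n^2$; for Gaussian matrices it is $\alpha\sigma_n^2/(1-\alpha)$. We always compare with (2) itself.)

The asymptotic question is now much better understood. Under sparse eigenvalue conditions, concave penalties [6] and iterative thresholding [7] reproduce the genie's estimate, or its error rate, with high probability. For $A=I$ and $K/M\to0$, Ndaoud [8] proved that the minimax error over $\Theta(\mu)$ becomes $(1+o(1))K\sigma_n^2$ at $\mu^2\approx2\sigma_n^2\log(M/K)$. To our knowledge, no earlier result removes the $o(1)$.

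The natural candidates cannot remove it. Suppose that an estimator is unbiased on $\Theta(\mu)$ and attains (2) at one point with $\mu(s)>\mu$. The equality case of the Cramér–Rao inequality forces it to be least squares on that support, which is biased on every other support. Quantitative versions of this obstruction appear in [9].

Maximum likelihood fails too. For $A=I$ it keeps the $K$ entries of $y$ of largest modulus. If $J$ and $F$ are the sets of missed and of false indices, its squared error exceeds that of the genie by

$$\big(\|y_F\|^2-\|y_J\|^2\big)+2\langle s_J,y_J\rangle .$$

The first term is non-negative. Given the moduli of the entries of $y$, the second has positive mean whenever $J\ne\emptyset$. So maximum likelihood is strictly above (2) at every signal.

We say that an estimator *meets the bound* at $s$ if $\mathrm{MSE}(s)\le\text{CRB-S}(\tau)$, with no error term. As in [4], [5], bias is allowed. Our results are as follows.

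1. **Arbitrary matrices (Theorem 2.1).** The bound can be met on all of $\Theta(\mu)$ for some finite $\mu$ if and only if any $2K$ columns are independent. The minimax error is then exactly $\max_\tau\text{CRB-S}(\tau)$.
2. **Matrices satisfying (4) (Theorem 4.1).** If $N\gg K\log(M/K)$, the sharp threshold is $N\mu^2=2\sigma_n^2\log M$. A polynomial-time estimator attains it.
3. **Fixed size parameters (Theorem 4.2).** For i.i.d. sub-Gaussian matrices and all $\alpha<1<\beta$, the sharp threshold is
$$(N-K)\mu^2=2\sigma_n^2\log M. \tag{5}$$
For symmetric entries it is attained in polynomial time throughout the Donoho–Tanner region [10], which contains the region in (3) when $\beta\ge2$.

This phase transition differs from the two known ones. Take $A=I$ and $K=M^\vartheta$ with $0<\vartheta<1$, and measure $\mu^2$ in units of $2\sigma_n^2\log M$. Asymptotic achievability begins at $1-\vartheta$ [8], exact achievability at $1$, and exact support recovery at $(1+\sqrt\vartheta)^2$ [11]. Thus the bound can be met exactly at amplitudes where the support cannot be recovered exactly.

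The mechanism is to push each estimated entry slightly *away* from zero. This gains an amount of order $s_i^{-2}$ in the $i$th entry. We show that the total cost of support errors is at most a sum of terms exponentially small in $s_i^2$. Each entry therefore pays for its own errors, however large the other entries are.

Several ingredients have earlier sources. Outward corrections for a normal mean on a half-line go back to Katz [12], and we evaluate ours with Stein's identity [13]. Our iteration is Foucart's hard thresholding pursuit [14] with a suitable step size; iterative thresholding is also used to remove bias in [7]. The expression (5) occurs in [15] as a necessary condition for support recovery.

Section II proves the theorem for arbitrary matrices. Section III introduces a refined estimator and proves matching deterministic conditions for success and failure. Section IV applies them to randomly generated matrices. Three auxiliary lemmas are proved in the Appendix.

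## II. Statement and Proof of the Main Theorem

For a set $\xi$ of indices, let $\Pi_\xi$ be the orthogonal projector onto the column span of $A_\xi$, and let $\Pi_\xi^\perp=I-\Pi_\xi$. Let $z^\xi\in\mathbb R^M$ equal $A_\xi^+y$ on $\xi$ and zero elsewhere, where $A_\xi^+$ is the pseudo-inverse. Throughout, we write

$$x=z^\tau,\qquad e=x-s,\qquad r=y-Ax=\Pi_\tau^\perp n,\qquad v_i=\mathbb Ee_i^2 .$$

Thus $x$ is the genie's estimate and $\sum_{i\in\tau}v_i=\text{CRB-S}(\tau)$. The maximum likelihood estimate is $z^\xi$, where $\xi$ minimizes $\|\Pi_\xi^\perp y\|$ among sets of size $K$. Ties are always broken by a fixed rule.

**Definition 2.1 (Outward Correction).** Let $\Lambda=\max_i\|a_i\|^2$, $\theta=\sigma_n/\sqrt\Lambda$, and

$$\phi(t)=\begin{cases}\theta^2/t,&|t|\ge\theta,\\ t,&|t|<\theta.\end{cases}$$

The outward correction of an estimate $\tilde s$ is $\hat s=\tilde s+\phi(\tilde s)$, with $\phi$ applied entrywise.

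**Theorem 2.1 (Exact Achievability at Finite Size).** Let $M\ge2K$, and suppose that any $K$ columns of $A$ are independent. Put $\lambda=\min_{|\xi|=2K}\lambda_{\min}(A_\xi^TA_\xi)$. There is an absolute constant $C$ such that the following hold.

(a) If $\lambda>0$ and
$$\lambda\mu^2\ge C\sigma_n^2\log(M\Lambda/\lambda), \tag{6}$$
then the outward correction of the maximum likelihood estimate has $\mathrm{MSE}(s)<\text{CRB-S}(\tau)$ for every $s\in\Theta(\mu)$.

(b) If $\lambda=0$, every estimator has unbounded MSE on $\Theta(\mu)$, for every $\mu$.

(c) For every estimator, every $\mu$ and every $\tau$, the supremum of the MSE over the signals in $\Theta(\mu)$ with support $\tau$ is at least $\text{CRB-S}(\tau)$.

Consequently, under the hypotheses of (a),

$$\min_{\hat s}\sup_{s\in\Theta(\mu)}\frac{\mathrm{MSE}(s)}{\text{CRB-S}(\tau)}=1,\qquad \min_{\hat s}\sup_{s\in\Theta(\mu)}\mathrm{MSE}(s)=\max_{|\tau|=K}\text{CRB-S}(\tau).$$

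The proof rests on the following lemma, which is used again in Section III.

**Lemma 2.2.** Suppose that $A_\tau$ has full column rank and that $s_i^2\ge4v_i$ for all $i\in\tau$. Let $\tilde s$ be an estimate with finite MSE, and put $h=\tilde s-x$. Its outward correction satisfies

$$\mathrm{MSE}(s)-\text{CRB-S}(\tau)\le\sum_{i\in\tau}v_i\Big[3\exp\Big(-\frac{s_i^2}{16v_i}\Big)-\frac{\theta^2}{4s_i^2}\Big]+260\,\mathbb E\|h\|^2+2\,\mathbb E\langle e,h\rangle . \tag{7}$$

*Proof.* For $i\in\tau$ we have $v_i=\sigma_n^2/\|\Pi^\perp_{\tau\setminus\{i\}}a_i\|^2\ge\theta^2$. Let $q(t)=\theta^2/\max(t^2,\theta^2)$. The function $\phi$ is 1-Lipschitz and satisfies $\phi^2\le\theta^2q$. We also claim that

$$|\phi(t)-\phi(u)|\le2\sqrt{q(t)}\,|t-u|. \tag{8}$$

For $|t|\le2\theta$ this follows from the Lipschitz property. By symmetry, it remains to treat $t>2\theta$.

- If $|u|\ge\theta$, the left side equals $\theta^2|t-u|/|tu|$.
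- If $0\le u<\theta$, it is at most $\theta$, while $t-u\ge t/2$.
- If $-\theta<u<0$, it is at most $2\theta$, while $t-u\ge t$.

Each case gives (8).

Put $d_i=\phi(x_i+h_i)-\phi(x_i)$ and $q_i=q(x_i)$. Then $\hat s_i-s_i=(e_i+\phi(x_i))+(h_i+d_i)$ and $|h_i+d_i|\le2|h_i|$. For $i\notin\tau$ we have $e_i=x_i=0$, so the squared error is at most $4h_i^2$. For $i\in\tau$, we use (8) and $4ab\le a^2/32+128b^2$ to get

$$\begin{aligned}(\hat s_i-s_i)^2&\le(e_i+\phi(x_i))^2+2e_ih_i+4\sqrt{q_i}\,(|e_i|+\theta)|h_i|+4h_i^2\\&\le(e_i+\phi(x_i))^2+2e_ih_i+\tfrac1{32}q_i(e_i^2+\theta^2)+260h_i^2 .\end{aligned} \tag{9}$$

Since $x_i\sim\mathcal N(s_i,v_i)$, integration by parts gives $\mathbb E[e_i\phi(x_i)]=v_i\mathbb E\phi'(x_i)$. For almost every $t$,

$$2v_i\phi'(t)+\phi(t)^2\le-v_iq(t)+4v_i\mathbf 1\{|t|<\theta\}.$$

Jensen's inequality gives $\mathbb Eq_i\ge\theta^2/(s_i^2+v_i+\theta^2)\ge\theta^2/(2s_i^2)$. Since $\theta\le|s_i|/2$, we also have $\mathbb P\{|x_i|<\theta\}\le\frac12\exp(-s_i^2/(8v_i))$. Hence

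$$\mathbb E(e_i+\phi(x_i))^2\le v_i-\frac{v_i\theta^2}{2s_i^2}+2v_i\exp\Big(-\frac{s_i^2}{8v_i}\Big). \tag{10}$$

Finally, separating the cases $|e_i|\le|s_i|/2$ and $|e_i|>|s_i|/2$ shows that

$$q_i\le\frac{4\theta^2}{s_i^2}+\exp\Big(\frac{e_i^2}{4v_i}-\frac{s_i^2}{16v_i}\Big).$$

It follows that

$$\mathbb E\,q_i(e_i^2+\theta^2)\le\frac{8v_i\theta^2}{s_i^2}+3\sqrt2\,v_i\exp\Big(-\frac{s_i^2}{16v_i}\Big). \tag{11}$$

Substituting (10) and (11) in (9) and summing over $i$ proves (7). ∎

*Proof of Theorem 2.1(a).* Let $\rho=\lambda\mu(s)^2/\sigma_n^2$. Since $v_i\le\sigma_n^2/\lambda$, Lemma 2.2 applies when $C$ is large. Let $\xi$ be the maximum likelihood support and $h=z^\xi-x$. From $\|r-Ah\|\le\|r\|$ we get $\|Ah\|^2\le2\langle Ah,r\rangle$, so

$$\sqrt\lambda\,\|h\|\le\|Ah\|\le2\|(\Pi_{\tau\cup\xi}-\Pi_\tau)n\|. \tag{12}$$

Suppose that $j=|\xi\setminus\tau|\ge1$ and $\|e\|_\infty\le\mu(s)/2$. Then $\|h\|\ge\|x_{\tau\setminus\xi}\|\ge\sqrt j\,\mu(s)/2$. By (12), one of at most $M^j$ variables with law $\chi_j^2$, indexed by $\xi\setminus\tau$, is at least $j\rho/16$. The Chernoff bound $\mathbb P\{\chi_j^2\ge t\}\le2^{j/2}\exp(-t/4)$ and (6) give

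$$\mathbb P\{\xi\ne\tau\}\le2K\exp(-\rho/8)+\sum_{j\ge1}\big(\sqrt2M\exp(-\rho/64)\big)^j\le4M\exp(-\rho/64).$$

Let $V$ be the norm of the projection of $n$ onto the column span of $A$. Then $\mathbb EV^4\le2M^2\sigma_n^4$, $\|h\|\le2V/\sqrt\lambda$ and $\|e\|\le V/\sqrt\lambda$. Moreover, $h=0$ when $\xi=\tau$.

Apply the Cauchy–Schwarz inequality to the last two terms of (7). Among the negative terms, keep only the one belonging to the smallest entry. For an absolute constant $C'$, this gives

$$\mathrm{MSE}(s)-\text{CRB-S}(\tau)\le\frac{\sigma_n^2}{\lambda}\Big[C'M^{3/2}\exp(-\rho/128)-\frac{\lambda^2}{4\Lambda^2\rho}\Big].$$

Since $\Lambda\ge\lambda$ and $M\ge2$, the right side is negative for all $\rho\ge C\log(M\Lambda/\lambda)$ if $C$ is large enough. ∎

*Proof of Theorem 2.1(b).* There is a vector $u$ with $Au=0$ and $K<\|u\|_0\le2K$. Write its support as $\tau\cup\tau'$ with $|\tau|=|\tau'|=K$. Let $s$ equal $tu$ on $\tau\setminus\tau'$, $tu/2$ on $\tau\cap\tau'$, and zero elsewhere. For large $t$, both $s$ and $s-tu$ lie in $\Theta(\mu)$, and they give the same law of $y$. At one of them the MSE is at least $t^2\|u\|^2/4$. ∎

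*Proof of Theorem 2.1(c).* Let $s_\tau$ be uniform on $[\mu,\mu+D]^K$. The observation $y$ is a function of $x_\tau=s_\tau+e_\tau$ and the independent vector $r$. Apply Lemma A.1 with $\ell=0$ and let $D\to\infty$. ∎

## III. The Refined Estimator and the Threshold of Achievability

The preceding proof needs the whole support to be correct with high probability. To reach the sharp threshold, we must allow many wrong indices.

We work in normalized units. Fix $\nu>0$, which will later be $N$ or $N-K$, and replace $A,s,y,n$ by

$$A/\sqrt\nu,\qquad \sqrt\nu\,s/\sigma_n,\qquad y/\sigma_n,\qquad n/\sigma_n .$$

Then (1) holds with unit noise variance, and MSE and CRB-S are multiplied by the same factor.

**Definition 3.1 (Refined Estimator).** Let $\Delta(y)$ be an initial estimate, and let $\xi_0$ index its $K$ entries of largest modulus. For $0\le t<T=\lceil\log_2(2N)\rceil$, let $\xi_{t+1}$ index the $K$ entries of largest modulus of

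$$z^{\xi_t}+A^T(y-Az^{\xi_t}). \tag{13}$$

The output is the outward correction of $z^{\xi_T}$.

The estimator does not use $\mu$. Apart from computing $\Delta$, its cost is that of $O(\log N)$ least squares fits and products with $A^T$.

Let $B\ge1$, $\delta>0$ and $m=\min(K,\lceil N/B\rceil)$. We use three conditions, each of which becomes weaker as $B$ increases.

- **(C1)** For every $\xi$ of size $K$, the $K$ singular values of $A_\xi$ lie in $[1/B,B]$.
- **(C2)** For every $W$ with $|W|\le4m$, the matrix $H_W=A_W^T\Pi^\perp_{\tau\setminus W}A_W$ satisfies $\|H_W-I\|\le\delta$.
- **(C3)** For every $n\in\mathbb R^N$, $\ \|\Delta(As+n)-s\|\le B(\|n\|+1)$.

Condition (C2) concerns a few columns after the rest of the support has been projected out. It can hold when $A_\tau$ is far from an isometry.

**Theorem 3.1 (Achievability).** For $0<\epsilon\le1$ and $B\ge1$ there is a constant $C_0(\epsilon,B)$ with the following property. If (C1)–(C3) hold at $s$ with $\delta=\epsilon/240$, and

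$$\mu(s)^2\ge\max\{2(1+\epsilon)\log M,\ C_0\},$$

then the refined estimator has $\mathrm{MSE}(s)<\text{CRB-S}(\tau)$.

*Proof.* Write $\mu=\mu(s)$ and $\eta=\epsilon/20$, so that $\delta=\eta/12$. Positive constants $c,C$ depend only on $\epsilon$ and $B$.

*Step 1: the excess noise.* Let $w=A^Tr$. Then $w_\tau=0$. By (C2) with $W=\{k\}$, each other entry $w_k$ is a centered Gaussian variable of variance at most $1+\delta$.

Define $p\in\mathbb R^M$ by $p_\tau=(A_\tau^TA_\tau)^{-1}e_\tau$ and $p_k=a_k^TA_\tau p_\tau$ for $k\notin\tau$. By (C1), its entries are centered Gaussian variables of variance at most $B^6$. Put

$$Z_1^2=\sum_{i\in\tau}(|e_i|-\eta|s_i|)_+^2,\qquad Z_2^2=\max_{|F|\le K}\sum_{k\in F}\big(|w_k|-(1-2\eta)\mu\big)_+^2,$$

$$Z_3^2=\sum_{k=1}^M(|p_k|-2B^3\mu)_+^2,\qquad Z=Z_1+Z_2 .$$

By (C1), $Z\le2B\|n\|$. If $J\subset\tau$ and $|F|=|J|$, then $\mu\sqrt{|F|}\le\|s_J\|$, and therefore

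$$\|e_J\|\le\eta\|s_J\|+Z_1,\qquad \|w_F\|\le(1-2\eta)\|s_J\|+Z_2 . \tag{14}$$

A centered Gaussian variable $g$ of variance at most $V$ satisfies

$$\mathbb E(|g|-t)_+^2\le V\exp(-t^2/(2V)),\qquad t\ge0. \tag{15}$$

We have $(1-2\eta)^2/(1+\delta)\ge1-\epsilon/4$ and $\log M\le(1-\epsilon/2)\mu^2/2$. Hence (15) gives $\mathbb EZ_2^2\le2\exp(-\epsilon\mu^2/8)$. It also gives $\mathbb EZ_3^2\le B^6\exp(-\mu^2)$. Applying it to $Z_1$ with $v_i\le B^2$, we obtain

$$\mathbb E(Z^2+Z_3^2)\le C\sum_{i\in\tau}\exp(-cs_i^2). \tag{16}$$

*Step 2: least squares on a nearby support.* Let $|\xi|=K$, $J=\tau\setminus\xi$, $F=\xi\setminus\tau$ and $h=z^\xi-x$. Suppose that $|J|\le m$, and take any $W\supset J\cup F$ with $|W|\le4m$.

The vector $Ah=r-\Pi_\xi^\perp y$ is orthogonal to the columns in $\tau\cap\xi$, and $h$ is supported on $\tau\cup\xi$. Hence $Ah=\Pi^\perp_{\tau\setminus W}A_Wh_W$, which gives

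$$A_W^TAh=H_Wh_W,\qquad\|Ah\|^2=h_W^TH_Wh_W . \tag{17}$$

Also $h_J=-x_J$ and $A_F^TAh=w_F$. Therefore

$$(1-\delta)\|h_W\|^2\le\|Ah\|^2=-\langle x_J,A_J^TAh\rangle+\langle h_F,w_F\rangle\le(1+\delta)(\|x_J\|+\|w_F\|)\|h_W\|.$$

By (14), $\|x_J\|+\|w_F\|\le2\|s_J\|+Z$. Thus

$$\|h_W\|\le3(\|s_J\|+Z). \tag{18}$$

*Step 3: contraction.* At this support $\xi$, the vector (13) equals $x+w+u$, where $u=h-A^TAh$. Let $J_+$ and $F_+$ be the missed and the false indices of the next support. Choose any $J'\subset J_+$ and $F'\subset F_+$ with $|J'|=|F'|\le m$, and put $W=J\cup F\cup J'\cup F'$. By (17) and (18),

$$\|u_W\|=\|(I-H_W)h_W\|\le3\delta(\|s_J\|+Z).$$

Every index in $F'$ was preferred to every index in $J'$, so $\|(x+u)_{J'}\|\le\|(w+u)_{F'}\|$. Together with (14), this gives $\eta\|s_{J'}\|\le Z+2\|u_W\|$. Hence

$$\|s_{J'}\|\le\tfrac12\|s_J\|+2Z/\eta . \tag{19}$$

Let $R=8B(\|n\|+1)/\eta$, so that $2Z/\eta\le R/2$, and consider the event

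$$\mathcal E=\{R<\mu\sqrt{N/B}\}.$$

On $\mathcal E$, any $J\subset\tau$ with $\|s_J\|\le R$ has $|J|<N/B$, and hence $|J|\le m$.

Put $J_t=\tau\setminus\xi_t$. We show by induction that $\|s_{J_t}\|\le R$ on $\mathcal E$. The choice of $\xi_0$ and (C3) give $\|s_{J_0}\|\le\sqrt2\|\Delta(y)-s\|\le R$. Assume the claim at time $t$. If $|J_{t+1}|>m$, then $m=\lceil N/B\rceil$, and (19) gives $\|s_{J'}\|\le R$ for a set $J'$ of size $m$. This is impossible on $\mathcal E$. So (19) applies with $J'=J_{t+1}$, which completes the induction.

Iterating (19) now yields

$$\|s_{J_T}\|\le2^{-T}R+4Z/\eta\le\mu/2+4Z/\eta .$$

Either $J_T$ is empty or $\|s_{J_T}\|\ge\mu$. In both cases,

$$\|s_{J_T}\|\le8Z/\eta\qquad\text{on }\mathcal E. \tag{20}$$

*Step 4: the error terms on $\mathcal E$.* Let $\xi,J,F,h$ now refer to $\xi_T$. By (17), (18) and (20), both $\|h_{J\cup F}\|$ and $\|Ah\|$ are at most $CZ$. Since

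$$A_{\tau\cap\xi}h_{\tau\cap\xi}=Ah-A_Jh_J-A_Fh_F,$$

condition (C1) gives $\|h\|\le CZ$.

Bounding $\langle e,h\rangle$ by $\|e\|\|h\|$ would lose a factor $\sqrt K$. We use instead the fact that $A_\tau^TAh$ is supported on $J$:

$$\langle e,h\rangle=\langle p_\tau,A_\tau^T(Ah-A_Fh_F)\rangle=\langle p_J,A_J^TAh\rangle-\langle p_F,h_F\rangle .$$

By (20), $\|p_{J\cup F}\|\le2B^3\mu\sqrt{2|J|}+Z_3\le CZ+Z_3$. Consequently,

$$\|h\|^2+|\langle e,h\rangle|\le C(Z^2+Z_3^2)\qquad\text{on }\mathcal E. \tag{21}$$

*Step 5: the complement of $\mathcal E$.* For any $\xi$ of size $K$, with missed set $J$, we have $z^\xi=x_{\tau\cap\xi}+A_\xi^+(A_Jx_J+r)$, where vectors are padded with zeros. So (C1) gives

$$\|z^\xi-x\|\le C(\|x_J\|+\|n\|).$$

The selection rule and (C1) give, with no restriction on sizes,

$$\|x_{J_+}\|\le\|u_{J_+}\|+\|u_{F_+}\|+\|w_{F_+}\|\le C(\|z^\xi-x\|+\|n\|).$$

Initially $\|x_{J_0}\|\le C(\|n\|+1)$, and there are $T\le N$ iterations. Hence, for every $n$, the final $h$ satisfies

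$$\|h\|^2+|\langle e,h\rangle|\le C^N\exp(\|n\|^2/8).$$

If $C_0$ is large, then $\|n\|^2\ge cN\mu^2$ outside $\mathcal E$. Since $\mathbb E\exp(\|n\|^2/4)=2^{N/2}$, enlarging $C_0$ once more gives

$$\mathbb E\big[(\|h\|^2+|\langle e,h\rangle|)\mathbf 1_{\mathcal E^c}\big]\le\big(\sqrt2\,C\exp(-c\mu^2/8)\big)^N\le\exp(-c\mu^2/16). \tag{22}$$

*Step 6: conclusion.* We have $B^{-2}\le\theta^2\le v_i\le B^2$. Substituting (16), (21) and (22) in Lemma 2.2 gives

$$\mathrm{MSE}(s)-\text{CRB-S}(\tau)\le\sum_{i\in\tau}\Big[C\exp(-cs_i^2)-\frac1{4B^4s_i^2}\Big].$$

Every term is negative when $C_0$ is large enough. ∎

For the converse, we hide one weak entry among $K-1$ entries whose values are widely spread. A lower bound on the average error would not suffice in Section IV. We need to know that the bound is met at only a small fraction of these signals.

**Theorem 3.2 (Strong Converse).** Let $S=\{1,\dots,K-1\}$, $L=M-K+1$, $\mu>0$ and $0<\epsilon<1$. Suppose that (C1) holds and that

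$$\mu^2\|\Pi_S^\perp a_j\|^2\le2(1-\epsilon)\log L\qquad\text{for all }j\notin S. \tag{23}$$

Define a law $\pi$ on $\Theta(\mu)$ as follows. The support is $S\cup\{j\}$, with $j$ uniform outside $S$, and $s_j=\mu$. Independently, $s_S$ is uniform on $[\mu,\mu+D]^{K-1}$, where $D=8K^2B^2(1+\mu)$. Then every estimator satisfies

$$\pi\{s:\mathrm{MSE}(s)\le\text{CRB-S}(\tau)\}\le4L^{-\epsilon^2/4}+5\exp\Big(-\frac{\mu^2}{8B^2}\Big).$$

*Proof.* Let $\hat\jmath$ index the largest entry of $\hat s$ outside $S$. If $\hat\jmath\ne j$, the squared error outside $S$ is at least $\mu^2/2$. We first bound the probability that $\hat\jmath=j$.

The observation is equivalent to the pair

$$y_1=A_S^+y=s_S+\mu A_S^+a_j+A_S^+n,\qquad y_2=\Pi_S^\perp y=\mu\Pi_S^\perp a_j+\Pi_S^\perp n,$$

whose components are independent given $j$. Given $j$, the vector $s_S+\mu A_S^+a_j$ is uniform on a cube of side $D$. All these cubes lie in one cube of side $D+2\mu B^2$, whose volume is at most $2D^{K-1}$.

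Let $Q_j$ be the law of $(y_1,y_2)$ when that vector is replaced by a uniform point of the large cube. The true conditional law is at most $2Q_j$. Let $Q_0$ be obtained from $Q_j$ by removing the mean of $y_2$; it does not depend on $j$.

For $b=1+\epsilon/2$, the norm of $dQ_j/dQ_0$ in $L^b(Q_0)$ is $\exp\{(b-1)\mu^2\|\Pi_S^\perp a_j\|^2/2\}$. By (23), Hölder's inequality and concavity,

$$\mathbb P_\pi\{\hat\jmath=j\}\le2L^{(b-1)(1-\epsilon)}\,\frac1L\sum_{k\notin S}Q_0\{\hat\jmath=k\}^{1-1/b}\le2L^{(b-1)(1-\epsilon-1/b)}\le2L^{-\epsilon^2/4}. \tag{24}$$

Let $p_0$ be the probability to be bounded. We may assume $p_0>4L^{-\epsilon^2/4}$. Condition $\pi$ on the set of signals at which the bound is met. By (24), the conditional probability that $\hat\jmath=j$ is at most $1/2$. So the mean square error outside $S$ is at least $\mu^2/4$.

The conditioned density of $(j,s_S)$ is at most $(p_0LD^{K-1})^{-1}$, and $j$ has entropy at most $\log L$. Hence the differential entropy of $s_S$ given $j$ is at least $(K-1)\log D-\log(1/p_0)$. Apply Lemma A.1 with $X=y_1-\mu A_S^+a_j$ and $\Sigma=(A_S^TA_S)^{-1}$. The mean square error on $S$ is at least

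$$\operatorname{Trace}\Sigma-2B^2(\log(1/p_0)+1).$$

For $K=1$ this holds trivially.

On the other hand, interlacing of eigenvalues gives $\text{CRB-S}(S\cup\{j\})\le\operatorname{Trace}\Sigma+B^2$. The bound is met almost surely under the conditioned law, so

$$\mu^2/4\le3B^2+2B^2\log(1/p_0).$$

This gives $p_0\le5\exp(-\mu^2/(8B^2))$. ∎

## IV. The Cramér–Rao Bound for Randomly Generated Matrices

The theorems of this section are stated in the original units of (1). We use three published results.

- **(F1)** [16, Lemma 5.1]. Let $A$ satisfy (4), let $|\xi|=k<N$, and let $0<t<1$. The singular values of $A_\xi/\sqrt N$ lie in $[1-t,1+t]$, except with probability at most $2(12/t)^k\exp(-Nc_0(t/2))$.
- **(F2)** The Hanson–Wright inequality [17]. Let $g\in\mathbb R^N$ have independent centered entries of unit variance and sub-Gaussian norm at most $\kappa$. For an orthogonal projector $P$ and $0<t\le1$,
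$$\mathbb P\big\{\big|\|Pg\|^2-\operatorname{rank}P\big|\ge tN\big\}\le2\exp(-c_\kappa t^2N).$$
- **(F3)** A special case of [18, Theorem II]. Let the entries of $A$ be i.i.d. with a fixed symmetric sub-Gaussian law of unit variance, let $N/M$ tend to a positive constant, and fix $\varrho>0$. Let $\Omega$ be a closed subset of the unit sphere with Gaussian width at most $(1-\varrho)\sqrt N$. Then $\min_{d\in\Omega}\|Ad\|\ge\varrho\sqrt N/2$ with probability tending to one, uniformly in $\Omega$.

Our polynomial-time initial estimate is the square-root Lasso [19] of Lemma A.3, which is a second-order cone program. Its analysis uses the cone

$$\mathcal C_s=\{d:f_s(d)\le0\},\qquad f_s(d)=\langle\operatorname{sgn}(s),d\rangle+\|d_{\tau^c}\|_1 .$$

**Theorem 4.1 (Sharp Threshold under Concentration of Measures).** Let $A$ satisfy (4), and let $0<\epsilon<1$. There is a constant $C$, depending only on $\epsilon$ and $c_0$, with the following property. If $M\ge\max(2K,C)$ and $N\ge CK\log(M/K)$, then both statements below hold with probability at least $1-2\exp(-N/C)$.

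(a) If $N\mu^2\ge2(1+\epsilon)\sigma_n^2\log M$, a polynomial-time estimator has $\mathrm{MSE}(s)<\text{CRB-S}(\tau)$ for all $s\in\Theta(\mu)$.

(b) If $N\mu^2\le2(1-\epsilon)\sigma_n^2\log M$, no estimator meets the bound on all of $\Theta(\mu)$.

*Proof.* Normalize with $\nu=N$ and put $\delta=\epsilon/480$. Apply (F1) with $t=\delta/3$ to all sets of size $\min(5K,M)$. With the stated probability, every Gram matrix of at most $5K$ columns has its spectrum in $[1-\delta,1+\delta]$. This gives (C1). It also gives (C2) for every $\tau$, because $H_W^{-1}$ is a principal submatrix of $(A_{\tau\cup W}^TA_{\tau\cup W})^{-1}$.

For (C3) we use the usual block decomposition [1]. If $d\in\mathcal C_s$, then $\|d_{\tau^c}\|_1\le\sqrt K\|d_\tau\|$. Split $\tau^c$ into blocks of size $4K$ in decreasing order of $|d_i|$. Let $d'$ be the restriction of $d$ to $\tau$ and the first block. The norms of the other blocks sum to at most $\|d_{\tau^c}\|_1/\sqrt{4K}\le\|d'\|/2$. Hence

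$$\|Ad\|\ge\big(\sqrt{1-\delta}-\tfrac12\sqrt{1+\delta}\big)\|d'\|\ge\tfrac14\|d\|.$$

Lemma A.3 gives (C3) for every $s$, with an absolute constant $B$. Theorem 3.1, applied with $\epsilon/2$, proves (a).

In (b), the class $\Theta(\mu)$ grows as $\mu$ decreases, so we may assume equality in the hypothesis. Since $\|a_j\|^2\le1+\delta$ and $L\ge M/2$, condition (23) holds with $\epsilon/2$ for large $M$. The probability in Theorem 3.2 is then less than one. ∎

Only the spectral condition on the Gram matrices was used. In particular, the same threshold holds for $A=I$, with $N\mu^2$ replaced by $\mu^2$, as stated in Section I.

We now turn to fixed size parameters, the setting of [4], [5]. With $g\sim\mathcal N(0,1)$, let

$$\psi(\beta)=\inf_{t\ge0}\big\{1+t^2+(\beta-1)\,\mathbb E(|g|-t)_+^2\big\}.$$

The inequality $\alpha\psi(\beta)<1$ describes the Donoho–Tanner region.

**Theorem 4.2 (Sharp Threshold for Fixed Size Parameters).** Let the entries of $A$ be i.i.d. with a fixed sub-Gaussian law of mean zero and variance one. Let $N\to\infty$ with $K/N\to\alpha\in(0,1)$ and $M/K\to\beta\in(1,\infty)$. Fix $0<\epsilon<1$, and allow $\mu$ and $\sigma_n$ to depend on $N$.

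(a) If $(N-K)\mu^2\ge2(1+\epsilon)\sigma_n^2\log M$, the refined estimator with $\nu=N-K$, started from maximum likelihood, satisfies
$$\inf_{s\in\Theta(\mu)}\mathbb P_A\{\mathrm{MSE}(s)<\text{CRB-S}(\tau)\}\to1 .$$

(b) If in addition the entries are symmetric and $\alpha\psi(\beta)<1$, the same holds for the polynomial-time estimator started from the square-root Lasso.

(c) If $(N-K)\mu^2\le2(1-\epsilon)\sigma_n^2\log M$, every sequence of estimators $\hat s(y,A)$ satisfies
$$\inf_{s\in\Theta(\mu)}\mathbb P_A\{\mathrm{MSE}(s)\le\text{CRB-S}(\tau)\}\to0 .$$

*Proof of (a).* Fix $s$. All probability bounds below are uniform in $s$. For each $\xi$ of size $K$, take the span of $s$ and the coordinate vectors in $\xi$, and apply Lemma A.2 to these subspaces. This gives (C1). The maximum likelihood estimate $\Delta$ satisfies $\|A(\Delta-s)\|\le2\|n\|$, and $\Delta-s$ lies in one of the subspaces. So (C3) holds too, for all sufficiently large constants $B$.

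It remains to check (C2) with $\delta=\epsilon/240$. We do so in the original units. Fix $W$ and a unit vector $u\in\mathbb R^W$. The vector $A_Wu$ has independent centered entries of unit variance and bounded sub-Gaussian norm, and it is independent of $P=\Pi^\perp_{\tau\setminus W}$. By (F2),

$$\big|\|PA_Wu\|^2-\operatorname{rank}P\big|\le\delta\nu/4,$$

except with probability $2\exp(-cN)$, where $c>0$ does not depend on $B$.

For each $W$, take a $1/4$-net of the unit sphere with at most $9^{|W|}$ points. The number of pairs $(W,u)$ is $\exp\{O(N\log B/B)\}$. So, for a large constant $B$, with probability tending to one,

$$\|A_W^TPA_W-(\operatorname{rank}P)I\|\le\delta\nu/2\qquad\text{for all }|W|\le4m .$$

Under (C1), $\operatorname{rank}P=\nu+|\tau\cap W|$, and $4m\le\delta\nu/2$ when $B$ is large. This proves (C2), and Theorem 3.1 applies. ∎

*Proof of (b).* Only (C3) needs a new argument. We use the width estimate of [20]. Let $t\ge0$, and let $u$ equal $t\operatorname{sgn}(s)$ on $\tau$ and have entries in $[-t,t]$ elsewhere. For a unit vector $d\in\mathcal C_s$ we have $\langle u,d\rangle\le0$, so $\langle g,d\rangle\le\|g-u\|$ for every $g\in\mathbb R^M$.

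Minimize over $u$ for fixed $t$, average over a standard Gaussian $g$, and then optimize $t$. This shows that the unit vectors of $\mathcal C_s$ have Gaussian width at most $\sqrt{K\psi(M/K)}$. Since $\alpha\psi(\beta)<1$, this is eventually at most $(1-\varrho)\sqrt N$ for some $\varrho=\varrho(\alpha,\beta)>0$. Now (F3) and Lemma A.3, with $\gamma=\varrho/2$, give (C3). ∎

*Proof of (c).* We may again assume equality in the hypothesis. With probability tending to one, (C1) holds by Lemma A.2, and $\|\Pi_S^\perp a_j\|^2\le(1+\epsilon/4)\nu$ for all $j\notin S$ by (F2). Since $\log L/\log M\to1$, condition (23) then holds with $\epsilon/2$ after normalization.

The law $\pi$ of Theorem 3.2 does not depend on the realization of $A$. By Fubini's theorem, the infimum in (c) is at most

$$\mathbb E_A\,\pi\{s:\mathrm{MSE}(s)\le\text{CRB-S}(\tau)\},$$

which tends to zero. ∎

Theorem 4.2 covers the Gaussian, Bernoulli and ternary matrices discussed in [5]. For $\beta\ge2$, taking $t^2=2\log(\beta-1)$ and using (15) gives $\psi(\beta)\le2+2\log(\beta-1)$. So part (b) contains the range of $\alpha$ in (3). At fixed noise level, (3) requires $\mu^2\gg\sqrt{\log N/N}$, whereas (5) is of order $\log N/N$. No upper bound on $\|s\|$ is needed.

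Fixing the signal before the matrix in Theorem 4.2 is unavoidable when $\alpha>1/2$ and $\beta>2$, by Theorem 2.1(b). When $\alpha<1/2$ and $\beta>2$, Lemma A.2 shows that $\lambda$ and $\Lambda$ are both of order $N$ with probability tending to one. Theorem 2.1(a) then covers all signals at once, provided that $N\mu^2\ge C\sigma_n^2\log M$ for a larger constant $C$.

## V. Conclusion

We have shown that the genie-aided Cramér–Rao bound can be met at fixed $M$, $N$ and $K$ without knowledge of the support, precisely for those matrices in which any $2K$ columns are independent. The margin below the bound is small, and by Theorem 2.1(c) it cannot be made uniform. For randomly generated matrices we found the sharp amplitude threshold and a polynomial-time estimator that attains it. This answers the finite-size question of [5], and it answers the question of a practical estimator in the same exact sense.

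Two cases remain open. We do not know the sharp constant for all signals at once at fixed $\alpha<1/2$. For $\alpha\psi(\beta)\ge1$, our initial estimate uses exhaustive search; by Theorem 3.1, any efficient decoder satisfying (C3) could replace it.

## Appendix

The first lemma quantifies the classical principle that superefficiency is confined to small sets. We write $\mathcal H$ for differential entropy.

**Lemma A.1.** Let $U$ take values in an axis-parallel cube of side $D$ in $\mathbb R^k$, and let $j$ be a random variable with finitely many values. Suppose that $\mathcal H(U\mid j)\ge k\log D-\ell$. Let $X=U+G$, where $G\sim\mathcal N(0,\Sigma)$ is independent of $(U,j)$ and $0\prec\Sigma\preceq B^2I$. Then every possibly randomized function $\hat U$ of $(X,j)$ satisfies

$$\mathbb E\|\hat U-U\|^2\ge\operatorname{Trace}\Sigma-2B^2\big(\ell+k\sqrt{8B/D}\big).$$

*Proof.* We may take $\hat U=\mathbb E[U\mid X,j]$. Its error covariance $\Gamma$ satisfies $\Gamma\preceq\Sigma$, by comparison with the estimate $X$.

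Let $I_i$ be the $i$th side of the cube. The entropy of $X_i$ is at most its cross-entropy with the density $(D+2a)^{-1}\exp(-\operatorname{dist}(t,I_i)/a)$. Taking $a=\sqrt{BD/2}$ gives

$$\mathcal H(X_i)\le\log(D+2a)+B/a\le\log D+\sqrt{8B/D}.$$

With $\ell'=\ell+k\sqrt{8B/D}$, it follows that

$$\mathcal H(U-\hat U)\ge\mathcal H(U\mid X,j)=\mathcal H(U\mid j)+\mathcal H(G)-\mathcal H(X\mid j)\ge\mathcal H(G)-\ell' .$$

The Gaussian law maximizes entropy for a given covariance. So $E=\Sigma^{-1/2}\Gamma\Sigma^{-1/2}$ satisfies $-\log\det E\le2\ell'$. Since $E\preceq I$ and $1-t\le-\log t$,

$$\operatorname{Trace}(\Sigma-\Gamma)\le B^2\operatorname{Trace}(I-E)\le2B^2\ell' .\qquad∎$$

The next proof follows the method of [21], which treats nearly sparse vectors and spread vectors separately.

**Lemma A.2.** Let $A$ be as in Theorem 4.2, and fix $0<\alpha'<1$. There are constants $c,C_1>0$ with the following property. For any deterministic family of at most $2^M$ subspaces of $\mathbb R^M$, each of dimension at most $\alpha'N$,

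$$c\sqrt N\|u\|\le\|Au\|\le C_1\sqrt N\|u\|$$

holds on their union with probability tending to one, uniformly in the family.

*Proof.* By (F2) with $P=I$, the matrix satisfies (4). By (F1) and a union bound, there is a constant $c_1>0$ such that, with probability tending to one, $\|Au\|\ge\frac12\sqrt N\|u\|$ for every $k$-sparse $u$, where $k=\lceil c_1N\rceil$. Also $\|A\|\le C_1\sqrt N$ with probability tending to one, for some $C_1\ge1$ [22, Theorem 4.4.5].

For a unit vector $u$, let $u'$ be obtained by deleting its $k$ entries of largest modulus. Then $\|u'\|_\infty\le k^{-1/2}$. If $\|u'\|\le1/(8C_1)$, the two preceding bounds give $\|Au\|\ge\sqrt N/4$. Call the remaining unit vectors *spread*.

Fix a small $t>0$ and a spread vector $u$. Condition on the columns in the deleted positions and apply the Berry–Esseen theorem to $(Au')_i$. For large $N$ this gives $\mathbb P\{|(Au)_i|\le t\}\le C_2t$, with $C_2$ independent of $t$ and $u$.

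Let $\zeta=(1-\alpha')/2$. If $\|Au\|\le t\sqrt{\zeta N}$, at least $(1-\zeta)N$ entries of $Au$ have modulus at most $t$. The rows are independent, so

$$\mathbb P\{\|Au\|\le t\sqrt{\zeta N}\}\le2^N(C_2t)^{(1-\zeta)N}.$$

Put $\omega=t\sqrt\zeta/(2C_1)$. The spread vectors of each subspace have an $\omega$-net consisting of at most $(3/\omega)^{\alpha'N}$ spread vectors. Since $M=O(N)$, the union bound over all these nets is at most $(C_3t^\zeta)^N$, with $C_3$ independent of $t$. This tends to zero for a small fixed $t$. Passing from the nets to all spread vectors of the subspaces gives $\|Au\|\ge t\sqrt{\zeta N}/2$. ∎

**Lemma A.3.** In normalized units, suppose that $\|A_\tau\|\le B$ and that $\|Ad\|\ge\gamma\|d\|$ on $\mathcal C_s$, where $\gamma>0$. Let $\Delta(y)$ minimize

$$\|y-Az\|+\frac{\gamma}{2\sqrt K}\|z\|_1$$

over $z$, to within an additive error of $1$. Then, for every $n$,

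$$\|\Delta(y)-s\|\le\frac2\gamma\Big(3+\frac{2B}\gamma\Big)(2\|n\|+1).$$

*Proof.* Put $d=\Delta(y)-s$ and $t=2\|n\|+1$. Compare the objective with its value at $s$, and use $\|s+d\|_1-\|s\|_1\ge f_s(d)$. This gives

$$\|Ad\|+\frac\gamma{2\sqrt K}f_s(d)\le t .$$

Since $f_s(d)\ge-\sqrt K\|d\|$, we get $\|Ad\|\le t+\gamma\|d\|/2$. We also get $f_s(d)\le2t\sqrt K/\gamma$. Hence $d'=d-\frac{2t}{\gamma\sqrt K}\operatorname{sgn}(s)$ lies in $\mathcal C_s$, and $\|d-d'\|=2t/\gamma$. Therefore

$$\gamma\|d\|\le\|Ad'\|+2t\le\|Ad\|+\frac{2Bt}\gamma+2t\le\frac\gamma2\|d\|+\Big(3+\frac{2B}\gamma\Big)t,$$

which proves the lemma. ∎
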